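\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\A}{\mathcal{A}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\rank}{rank}

\title{Non-Linearly Solvable Networks with Three Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For each integer $m\ge3$, we construct a network with three messages that is
solvable over an alphabet precisely when the alphabet size is a power of $m$.
Its capacity is one, and its linear capacity over every finite module is at
most $1-c$, where $c>0$ is a non-explicit constant independent of $m$.
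For $m=2$ the same holds with four messages. Here a solution uses one symbol
per message and one symbol per edge. In this model, two messages never
suffice, and solvability over the powers of $m$ cannot be avoided.
We also construct a single three-message network that is solvable over all
sufficiently large alphabets but whose linear capacity is bounded away from
one over all finite modules.
\end{abstract}

\section{Introduction}\label{sec:intro}

We work with \emph{networks} in the sense of \cite{CZ}: finite acyclic directed
multigraphs in which sources generate \emph{messages} and receivers demand
some of them. An \emph{alphabet} is a finite set $\A$ with $|\A|\ge2$.
In a \emph{$(d,n)$ code}, each message is an arbitrary element of $\A^d$, and
each edge carries an element of $\A^n$ computed from the inputs of its tail.
The code is a \emph{solution} if every receiver always decodes its demands
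correctly. It is \emph{linear} if $\A$ is a module over a ring and all edge
and decoding functions are given by matrices over that ring.

A network is \emph{solvable over $\A$} if it has a $(1,1)$ solution over $\A$.
Linear $(1,1)$ and $(d,d)$ solutions are called \emph{scalar linear} and
\emph{vector linear}, respectively. The \emph{capacity} is the supremum of
$d/n$ over all solutions. The \emph{linear capacity} over a module is the same
supremum taken over its linear solutions.

\subsection{Previous work}

Dougherty, Freiling, and Zeger \cite{DFZ05} found the first solvable network
with no vector linear solution. It has five messages and is solvable over an
alphabet of size $4$. Connelly and Zeger \cite[Section~6]{CZ} constructed, for
each $m\ge2$, a network of capacity one whose smallest solution alphabet has
size $m$. For composite $m$, their network has no vector linear solution over
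any module, and its linear capacity over finite fields is at most
$1-\Omega(1/m)$. It has more than $m$ messages, and for prime $m$ it is scalar
linear solvable. They asked whether a network with no vector linear solution
can be solvable over an alphabet of prime size, and which sets occur as sets
of solution alphabet sizes.

Much larger gaps are known when the number of messages grows.
Blasiak, Kleinberg, and Lubetzky \cite{BKL} obtained a ratio between capacity
and linear capacity that is polynomial in the number of messages; see also
Lovett \cite{Lovett}. Linear codes can also be insufficient with only two
sources, provided messages and edges may have different sizes \cite{CG,FC}.
For example, each message in \cite{FC} is as large as ten unit edges.
In the present model, solvable networks with two messages are linearly
solvable (see \cite{WS,SCFY} and Theorem~\ref{thm:two}). We know of no earlier
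solvable network with three messages and no vector linear solution.

Regarding alphabet sizes, the Fano network has three messages and is solvable
exactly over the powers of $2$ \cite{DFZ06}, but it is linearly solvable.
Li \cite{Li22} proved that solvability is undecidable in general.

Several of our tools have precedents. Functional dependencies were enforced by
subnetworks in \cite{CG,Li22}. Li \cite{Li21} used controlled exchanges of two
signals, in a model where some edges have a fixed size. Quotients by matrices
of negligible rank are standard \cite{ES}, and the rank metric was applied to
approximate representability in \cite{KY}. The powers of $m$ arise in
universal algebra as the sizes of the finite algebras that satisfy the
identities of a primal algebra of size $m$ \cite{Foster}. That theory does not
apply directly, because a network cannot require two edges to use the same
function.

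\subsection{Our contributions}

The main result is Theorem~\ref{thm:main}. It strengthens the main theorem of
\cite{CZ} in four respects.
\begin{enumerate}
\item The network has three messages for every $m\ge3$, which is the minimum
possible, and four messages for $m=2$.
\item It is solvable only over the powers of $m$. This is the smallest
possible set of sizes containing $m$, since a Cartesian product of solutions
is a solution.
\item It has no vector linear solution even when $m$ is prime.
\item Its linear capacity over every finite module is at most $1-c$, with
$c>0$ independent of $m$.
\end{enumerate}
The third item answers the first question of \cite{CZ}. Without a limit on
the number of messages, that question also has a simple answer: split in two
every message and edge of their network for $m=p^2$.

Our networks have many more nodes than those of \cite{CZ}, and we do not
compute $c$. Whether three messages suffice for $m=2$ is left open.

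Table~\ref{tab} lists the networks. The lemmas are proved in the Appendix,
except for Lemma~\ref{lem:P}, which is quoted.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|l|}\hline
\textbf{Network and properties} & \textbf{Location}\\\hline
$\N_0(m)$: three messages (four if $m=2$) & Section~\ref{sec:N0}\\
\quad solvable exactly over the powers of $m$ & Theorem~\ref{thm:N0solv}\\
\quad linear capacity bounded away from one & Theorem~\ref{thm:N0lin}\\\hline
$\N_1$: three messages & Section~\ref{sec:N1}\\
\quad solvable over all sufficiently large alphabets & Theorem~\ref{thm:N1solv}\\
\quad linear capacity bounded away from one & Theorem~\ref{thm:N1lin}\\\hline
$\N_2(m)$: three messages (four if $m=2$) & Section~\ref{sec:N2}\\
\quad solvable exactly over the powers of $m$; linear capacity $\le1-c$
 & Theorem~\ref{thm:main}\\\hline
\end{tabular}
\caption{The networks constructed in this paper.}\label{tab}
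\end{table}

\subsection{Preliminaries}

For maps $f,g$ with a common domain, write $f\preceq g$, and say that $g$
\emph{determines} $f$, if $f$ is a function of $g$. Two maps are
\emph{equivalent} if each determines the other. The indicator function of a
set $S$ is $1_S$.

\begin{definition}
A network is \emph{$\epsilon$-obstructed} if every $(d,d)$ linear code, for
every $d$ and every finite field, has a demand for which the decoded vector
minus the demanded message has rank greater than $\epsilon d$, as a linear
function of all the messages. It is \emph{obstructed} if this holds for some
$\epsilon>0$.
\end{definition}

\begin{lemma}\label{lem:cap}
An $\epsilon$-obstructed network with $E$ edges has linear capacity at most
$1/(1+\epsilon/E)$ over every finite module.
\end{lemma}

Given finite fields $\F_\nu$ and positive integers $d_\nu$, for
$\nu=1,2,\dots$, the sequences of matrices $(X_\nu)$ with
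$\rank(X_\nu)/d_\nu\to0$ form a proper two-sided ideal of
$\prod_\nu M_{d_\nu}(\F_\nu)$. We call the quotient a \emph{rank ring}.
As a tool in the proofs, we will consider $(1,1)$ solutions over rank rings,
although these rings may be infinite.

\begin{lemma}\label{lem:ring}
\begin{enumerate}
\item[(a)] A network that is not obstructed has a scalar linear solution over
some rank ring.
\item[(b)] A square matrix over a rank ring is invertible if it has a left
inverse.
\end{enumerate}
\end{lemma}

The next lemma is the three-message case of \cite[Lemma~2.2]{CZ}, which is
taken from \cite[Proposition~3.2]{CH}; see also \cite{DFZ06}.

\begin{lemma}\label{lem:P}
Let $\A$ be finite, let $\alpha_1,\alpha_2,\alpha_3$ be the coordinates of
$\A^3$, and let $e,e_1,e_2,e_3:\A^3\to\A$. Suppose that, for each $i$, the map
$e_i$ does not depend on $\alpha_i$ and $\alpha_i\preceq(e,e_i)$.
Then, after permuting the values of each coordinate, there is an Abelian group
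structure on $\A$ for which $e=\alpha_1+\alpha_2+\alpha_3$ and $e_i$ is
equivalent to $\sum_{j\ne i}\alpha_j$.
\end{lemma}

\section{The network $\N_0(m)$}\label{sec:N0}

Let $k=3$ if $m\ge3$, and let $k=4$ if $m=2$. Write $x_1,\dots,x_k$ for the
coordinate functions on $\Lambda=\Z_m^k$. A \emph{frame} is a $k$-tuple of
functions $\Lambda\to\Z_m$ that together form a bijection $\Lambda\to\Z_m^k$.
A function is \emph{balanced} if it belongs to a frame, that is, if it takes
every value equally often.

The coordinate functions have \emph{height} $0$. A function has height at most
$h+1$ if it forms a frame with $k-1$ functions of height at most $h$.
Every balanced function has finite height. Indeed, the transpositions of two
points of $\Z_m^k$ that differ in one coordinate generate the symmetric group,
and composing a frame with such a transposition changes only one member.
For each balanced $\phi$ of positive height, fix a frame
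$(\phi,\psi_1,\dots,\psi_{k-1})$ whose other members have smaller height.

The network has $k$ messages. Each edge that we name ends at a node with no
other input. A \emph{signal} is a message or a named edge. A node \emph{reads}
a signal if it has an in-edge from the source of that message or from the head
of that edge. We may assume that these connecting edges copy the signal.

Every signal has a \emph{label}, which is the function on $\Lambda$ that it is
intended to carry. Each balanced function $\phi$ has a \emph{reference signal}
$r_\phi$, labeled $\phi$. For a coordinate function, this is the corresponding
message. Otherwise it is an edge from a node that reads all the messages.

\begin{definition}\label{def:test}
Let $\mathcal E$ be a set of signals whose labels determine the balanced
function $\phi$. If $\phi$ is a coordinate function, the \emph{test}
$T(\mathcal E,\phi)$ is a receiver that reads $\mathcal E$ and demands that
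message. Otherwise, using the frame fixed for $\phi$, the test consists of:
\begin{enumerate}
\item a node that reads $\mathcal E$ and has one out-edge $e$, labeled $\phi$;
\item for every $k$ signals among
$e,r_\phi,r_{\phi+\psi_1},r_{\phi+\psi_2},r_{\psi_1},\dots,r_{\psi_{k-1}}$
whose labels form a frame, a receiver that reads them and demands all messages;
\item the tests $T(\{e,r_{\phi+\psi_i}\},\psi_i)$ and
$T(\{r_\phi,r_{\phi+\psi_i}\},\psi_i)$, for $i=1,2$.
\end{enumerate}
\end{definition}

The recursion ends because heights decrease. The network $\N_0(m)$ consists of
\begin{itemize}
\item all the reference signals;
\item for each frame, a receiver that reads its $k$ reference signals and
demands all messages;
\item the test $T(\mathcal E,\phi)$, for every balanced $\phi$ and every set
$\mathcal E$ of reference signals whose labels determine $\phi$.
\end{itemize}
Letting each signal carry its label gives a solution over $\Z_m$.

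In a $(1,1)$ solution over a set $\A$, let $F_\phi:\A^k\to\A$ be the function
of the messages carried by $r_\phi$. For a tuple $f$ of balanced functions,
$F_f$ denotes the corresponding tuple. Call the solution \emph{tight} if the
inputs of every receiver that reads $k$ signals and demands all messages form
a bijection $\A^k\to\A^k$. Solutions over finite alphabets are tight, by
counting. Scalar linear solutions over rank rings are tight, by
Lemma~\ref{lem:ring}(b).

\begin{lemma}\label{lem:test}
In a tight solution of a network containing $T(\mathcal E,\phi)$, the signals
in $\mathcal E$ determine $F_\phi$. If the solution is scalar linear over a
rank ring, then $F_\phi$ is a left linear combination of these signals.
\end{lemma}

\subsection{Tight solutions of $\N_0(m)$}

Fix a tight solution of $\N_0(m)$ over a possibly infinite set $\A$.
Say that $w,w'\in\A^k$ \emph{agree on} a map $\chi$ defined on $\Lambda$ if
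$\chi$ is determined by the balanced functions $\phi$ for which
$F_\phi(w)=F_\phi(w')$. We will use three facts repeatedly.
\begin{itemize}
\item If $w,w'$ agree on some maps, they agree on every map that these
determine.
\item For balanced $\phi$, they agree on $\phi$ if and only if
$F_\phi(w)=F_\phi(w')$. This follows from Lemma~\ref{lem:test}.
\item Consequently, agreement on $\chi$ is an equivalence relation whenever
$\chi$ is equivalent to a tuple of balanced functions. We call such a map
\emph{regular}.
\end{itemize}

Write $\Lambda=\Omega\times\Z_m$, where $\Omega=\Z_m^{k-1}$, and write $z=x_k$.
Similarly, write $\A^k=U\times\A$. Maps on $\Omega$ are regarded as maps on
$\Lambda$. A \emph{frame of $\Omega$} is a $(k-1)$-tuple of functions on
$\Omega$ that forms a frame with $z$. Its reference signals depend only on the
component in $U$, and they form a bijection $U\to\A^{k-1}$.

We often write a frame of $\Omega$ as $(f,g)$, where $f$ has $k-2$ members.
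The fibers of $f$ are its \emph{lines}. There are $t=m^{k-2}\ge3$ lines, each
with $m$ points.

Fix a symbol $o\in\A$. For $T\subseteq\Omega$, let $c_T$ be the map on $\Omega$
that identifies the points of $T$ and makes no other identifications.
For $u,u'\in U$, for $\alpha,\beta\in\A$, and for $S\subseteq\Omega$ with
$|S|\ge2$, define
\begin{align*}
u\sim_T u' &\iff (u,o)\text{ and }(u',o)\text{ agree on }c_T,\\
\alpha\mathrel{\theta^u_S}\beta &\iff (u,\alpha)\text{ and }(u,\beta)
 \text{ agree on }(\id_\Omega,\,1_S\,z).
\end{align*}
In the product of $j$ copies of the solution over $\Z_m$, an element $u$ is a
list of $j$ points of $\Omega$. There, $u\sim_Tu'$ says that the points move
only within $T$, and $\theta^u_S$ compares the components of the last message
whose points lie in $S$.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] Each $\sim_T$ is an equivalence relation. The intersection of
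$\sim_T$ and $\sim_{T'}$ is $\sim_{T\cap T'}$, and $\sim_T$ is equality if
$|T|\le1$.
\item[(b)] Each $\theta^u_S$ is an equivalence relation,
$\theta^u_S\cap\theta^u_{S'}=\theta^u_{S\cup S'}$, and $\theta^u_\Omega$ is
equality.
\item[(c)] Let $(f,s,s')$ be a frame, where $f$ has $k-2$ members, and let $J$
be the indicator of the complement of one fiber of $f$. Then $(f,Js)$ is
equivalent to a tuple of balanced functions, each determined by $(f,s)$.
\item[(d)] Let $B$ be a line of a frame $(f,g)$ of $\Omega$, and let
$\alpha,\beta\in\A$. Then $u\sim_Bu'$ if and only if $(u,\alpha)$ and
$(u',\beta)$ agree on $c_B$. If $F_f(u)=F_f(u')$, then
$\alpha\mathrel{\theta^u_{\Omega\setminus B}}\beta$ if and only if
$(u,\alpha)$ and $(u',\beta)$ agree on $(f,1_{\Omega\setminus B}\,z)$.
Moreover, $\theta^u_{\Omega\setminus B}$ depends only on $F_f(u)$.
\end{enumerate}
\end{lemma}

The next lemma splits a change of one frame coordinate into one step for each
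line.

\begin{lemma}\label{lem:split}
Let $B_1,\dots,B_t$ be the lines of a frame $(f,g)$ of $\Omega$.
If $F_f(u)=F_f(u')$, then there is a chain
\begin{equation}\label{eq:chain}
u=u_0\sim_{B_1}u_1\sim_{B_2}\cdots\sim_{B_t}u_t=u'.
\end{equation}
\end{lemma}

Call a set $V\subseteq U$ \emph{closed} if, for all $u,u'\in V$ and every frame
of $\Omega$, it contains
\begin{itemize}
\item every $u''$ such that $F_\phi(u'')\in\{F_\phi(u),F_\phi(u')\}$ for each
member $\phi$ of the frame, and
\item every term of every chain \eqref{eq:chain} from $u$ to $u'$.
\end{itemize}
A \emph{rectangle} is a set
$T=\{f_1\in I_1,\ f_2\in I_2,\ f_j=0\text{ for }j>2\}$, where
$(f_1,\dots,f_{k-1})$ is a frame of $\Omega$ and $I_1,I_2\subseteq\Z_m$ are
nonempty. Its \emph{rows} and \emph{columns} are the fibers in $T$ of $f_1$
and $f_2$.

\begin{lemma}\label{lem:rect}
Let $V$ be closed, let $T$ be a rectangle, and let $u,u'\in V$ satisfy
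$u\sim_Tu'$. Then $u$ and $u'$ are joined by a chain in $V$ in which each step
is $\sim_R$ for some row or column $R$ of $T$.
\end{lemma}

Both the restriction on alphabet sizes and the failure of linear codes come
from the following lemma.

\begin{lemma}\label{lem:key}
Let $V$ be closed. If, for every two-element set $S\subseteq\Omega$, the
relation $\theta^u_S$ is the same for all $u\in V$, then $|V|\le1$.
\end{lemma}

\subsection{Solvability conditions of $\N_0(m)$}

For $m\ge3$, write $x=x_1$ and $y=x_2$. The next lemma recovers, from an
arbitrary finite solution, the list of points that is visible in a product
solution.

\begin{lemma}\label{lem:points}
Let $m\ge3$, and fix a solution of $\N_0(m)$ over a finite alphabet $\A$.
After permuting the values of each message, there are an Abelian group
structure on $\A$ and pairwise distinct maps $\tau_1,\dots,\tau_r:U\to\Omega$
such that:
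\begin{enumerate}
\item[(a)] $F_{x+y}(\alpha,\beta)$ is equivalent to $\alpha+\beta$;
\item[(b)] $f\circ\tau_i\preceq F_f$, for every $i$ and every balanced
function $f$ on $\Omega$;
\item[(c)] for $|S|=2$, the relation $\theta^u_S$ depends only on
$\tau(u)=(\tau_1(u),\dots,\tau_r(u))$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:N0solv}
For each $m\ge2$, the network $\N_0(m)$ is solvable over an alphabet $\A$ if
and only if $|\A|$ is a power of $m$.
\end{theorem}

\begin{proof}
Products of the solution over $\Z_m$ give all powers of $m$. Conversely, fix a
solution over $\A$.

Suppose $m=2$. By Lemma~\ref{lem:test}, we may apply Lemma~\ref{lem:P} to
$F_{x_1+x_2+x_3}$ and the three functions $F_{x_i+x_j}$ with $i<j\le3$.
Over $\Z_2$ we have $x_1+x_2\preceq(x_1+x_3,x_2+x_3)$. Comparing the values
$(0,0,0)$ and $(\alpha,\alpha,-\alpha)$ of the first three messages gives
$2\alpha=0$ for all $\alpha\in\A$. Hence $|\A|$ is a power of $2$.

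Now let $m\ge3$, and apply Lemma~\ref{lem:points}. We first show that $\tau$ is
injective. For a line $B$, the map $c_B$ is equivalent to a tuple of balanced
functions on $\Omega$, by Lemma~\ref{lem:basic}(c). Thus, by
Lemma~\ref{lem:points}(b), a step $\sim_B$ can move $\tau_i$ only between two
points of $B$. It follows that
\begin{equation}\label{eq:one}
\text{along a chain \eqref{eq:chain}, $\tau_i$ can change only at the step
whose line contains $\tau_i(u)$.}
\end{equation}
Together with Lemma~\ref{lem:points}(b), this shows that every fiber of $\tau$
is closed. By Lemmas~\ref{lem:points}(c) and \ref{lem:key}, $\tau$ is injective.

By Lemma~\ref{lem:points}(b), we can write
$\tau_i(\alpha,\beta)=(\xi_i(\alpha),\xi'_i(\beta))$, where
$\xi,\xi':\A\to\Z_m^r$. By (a) and (b) of that lemma,
$\xi(\alpha)+\xi'(\beta)$ depends only on $\alpha+\beta$. Therefore
\[
\eta(\alpha):=\xi(\alpha)-\xi(0)=\xi'(\alpha)-\xi'(0)
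\]
defines a homomorphism $\A\to\Z_m^r$. It is injective because $\tau$ is.
Let $H$ be its image.

Take a chain \eqref{eq:chain} from $(\alpha,0)$ to $(\alpha,\beta)$, using the
lines $\{x=a\}$. By \eqref{eq:one}, the step for $\{x=a\}$ changes $\xi'$ by
$1_I\,\eta(\beta)$, where $I=\{i:\xi_i(\alpha)=a\}$. This change lies in $H$,
so $H$ is closed under multiplication by $1_I$. The same holds for the sets
$\{i:\xi'_i(\alpha)=a\}$. Since the $\tau_i$ are distinct, every singleton is
an intersection of such sets. Hence $H=H_1\times\dots\times H_r$ for some
subgroups $H_i\le\Z_m$.

The image of $\tau_i$ is a product of two cosets of $H_i$. If $H_i\ne0$, this
image contains distinct points $p=\tau_i(u)$ and $p'=\tau_i(u')$. Given any
third point $p''$, choose a frame $(f,g)$ of $\Omega$ that sends $p,p',p''$ to
$(0,0),(1,1),(0,1)$. The element $u''$ with $F_f(u'')=F_f(u)$ and
$F_g(u'')=F_g(u')$ has $\tau_i(u'')=p''$. So $\tau_i$ is onto and $H_i=\Z_m$.
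Thus $|\A|=|H|$ is a power of $m$.
\end{proof}

\subsection{Linear solvability conditions of $\N_0(m)$}

\begin{theorem}\label{thm:N0lin}
For each $m\ge2$, the network $\N_0(m)$ is obstructed. Hence its linear
capacity is bounded away from one over all finite modules.
\end{theorem}

\begin{proof}
Otherwise, by Lemma~\ref{lem:ring}, it has a tight scalar linear solution over
a rank ring $\R$. In a linear solution, whether $w$ and $w'$ agree on a map
depends only on $w-w'$. So $\theta^u_S$ does not depend on $u$.
Lemma~\ref{lem:key}, with $V=U=\R^{k-1}$, gives $\R=0$, a contradiction.
The last assertion follows from Lemma~\ref{lem:cap}.
\end{proof}

\section{The network $\N_1$}\label{sec:N1}

The bound in Theorem~\ref{thm:N0lin} may depend on $m$. To remove this
dependence, we build one obstructed network that is solvable over all large
alphabets. Choose $\epsilon>0$ such that $\N_0(3)$ is $\epsilon$-obstructed,
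and fix an integer $L>\max(1,4/\epsilon)$.

We describe $\N_1$ together with its labels over $\Z_q$, for an arbitrary
$q>3^{L-1}$. Define $a$ by $3^a<q\le3^{a+1}$, so that $a+1\ge L$.
Write each $v\in\{0,\dots,q-1\}$ with $a+1$ ternary digits, and divide the
digit positions into $L$ nonempty blocks. Let $b_j(v)<q$ be the integer whose
digits are those of $v$ in block $j$. Let $v^{(i)}\in\Z_3^a$ consist of the
digits outside block $i$, padded with zeros.

The network has three messages $x,y,z$. Below, $(v,w,\bar w)$ ranges over the
six orderings of these messages.
\begin{enumerate}
\item For each $j\le L$, there is a reference edge labeled $\phi=w+b_j(v)$,
from a node that reads only $v$ and $w$. There are also reference edges labeled
$\phi+v$ and $\phi+\bar w$, from nodes that read all messages. Tests for $\phi$
use the frame $(\phi,v,\bar w)$.
\item A receiver reads $w$ and the $L$ edges $r_{w+b_j(v)}$, and demands $v$.
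\item For each $(i_x,i_y,i_z)\in\{1,\dots,L\}^3$, there is a copy of $\N_0(3)$
on the three sources. Its labels are those of the product solution over
$\Z_3^a$, applied to $x^{(i_x)},y^{(i_y)},z^{(i_z)}$, with $\Z_3^a$ identified
with a subset of $\Z_q$.
\item In this copy, each demand of a receiver for a message $v$ is replaced by
an \emph{output edge} $e$ from that receiver, labeled $v^{(i_v)}$. We attach the
tests $T(\{e,w\},\,w+b_j(v))$ for both messages $w\ne v$ and all $j\ne i_v$.
\end{enumerate}
The graph does not depend on $q$. In particular, any three of
$\phi,v,\bar w,\phi+v,\phi+\bar w$ have determinant $0$ or $\pm1$ relative to
$(\phi,v,\bar w)$, so the receivers in each test do not depend on $q$.

\subsection{Solvability conditions of $\N_1$}

\begin{theorem}\label{thm:N1solv}
The network $\N_1$ is solvable over every alphabet of size greater than
$3^{L-1}$.
\end{theorem}

\begin{proof}
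Let every signal carry its label. This is a solution, since
$b_1(v),\dots,b_L(v)$ determine $v$, and $v^{(i)}$ determines $b_j(v)$ for
$j\ne i$.
\end{proof}

\subsection{Linear solvability conditions of $\N_1$}

\begin{theorem}\label{thm:N1lin}
The network $\N_1$ is obstructed. Hence its linear capacity is bounded away
from one over all finite modules.
\end{theorem}

\begin{proof}
Otherwise it has a scalar linear solution over a rank ring. Choose
representatives for the coefficients, and consider the resulting $(d,d)$ code,
where $d=d_\nu$. Each of the finitely many identities used below holds up to a
matrix of rank $o(d)$ as $\nu\to\infty$.

Fix a message $v$. For $w\ne v$, let $M_{w,j}$ be the coefficient of $v$ in
$F_{w+b_j(v)}$, and set
\[
K_{w,i}=\bigcap_{j\ne i}\ker M_{w,j},\qquad \kappa_{w,i}=\dim K_{w,i}.
\]
The receiver in part 2 shows that $K=\bigcap_j\ker M_{w,j}$ has dimension
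$o(d)$. The spaces $K_{w,i}/K$ are independent, as one sees by applying each
$M_{w,j}$ to a linear relation among them. Thus
$\sum_i\kappa_{w,i}\le d+o(d)$. We may therefore choose $i=i_v$ such that
\[
\kappa_{w,i}+\kappa_{\bar w,i}\le 2d/L+o(d).
\]

Do this for all three messages, and consider the copy of $\N_0(3)$ indexed by
$(i_x,i_y,i_z)$. Suppose an output edge for $v$ in this copy carries
$Xv+Yw+Z\bar w$. By Lemma~\ref{lem:test}, for each $j\ne i$ there is a matrix
$D_j$ with $D_jX=M_{w,j}$ and $D_jZ=0$, up to rank $o(d)$. Stack the $D_j$ into
a matrix $D$ with $d$ columns. Then $\rank(DX)\ge d-\kappa_{w,i}-o(d)$, and so
\[
\rank X\ge d-\kappa_{w,i}-o(d),\qquad
\rank Z\le\dim\ker D+o(d)\le\kappa_{w,i}+o(d).
\]
Symmetrically, $\rank Y\le\kappa_{\bar w,i}+o(d)$.

Choose $X'$ with $\rank(X'X-I)=d-\rank X$. Applying $X'$ to the output edge
recovers $v$ with an error of rank at most
\[
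2\kappa_{w,i}+\kappa_{\bar w,i}+o(d)\le 4d/L+o(d).
\]
For large $\nu$, we obtain a linear code for $\N_0(3)$ in which every error has
rank less than $\epsilon d$. This contradicts the choice of $\epsilon$.
The last assertion follows from Lemma~\ref{lem:cap}.
\end{proof}

\section{The network $\N_2(m)$}\label{sec:N2}

For $m\le3^{L-1}$, let $\N_2(m)=\N_0(m)$. For $m>3^{L-1}$, let $\N_2(m)$ be the
union of $\N_0(m)$ and $\N_1$, sharing their three sources and otherwise
disjoint.

\begin{theorem}\label{thm:main}
There is a constant $c>0$ such that, for each $m\ge2$, the network $\N_2(m)$:
\begin{enumerate}
\item has three messages if $m\ge3$, and four messages if $m=2$;
\item is solvable over an alphabet $\A$ if and only if $|\A|$ is a power of $m$;
\item has capacity one;
\item has linear capacity at most $1-c$ over every finite module, and in
particular has no vector linear solution over any finite module.
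\end{enumerate}
\end{theorem}

\begin{proof}
Part 1 holds by construction. A code for a union is a solution exactly when its
restrictions to both networks are solutions. So part 2 follows from
Theorems~\ref{thm:N0solv} and \ref{thm:N1solv}.

The capacity is at least one by part 2. It is at most one because the receiver
$T(\{r_{x_1}\},x_1)$ has a single in-edge.

Each $\N_2(m)$ contains one of the finitely many networks
$\N_1,\N_0(2),\dots,\N_0(3^{L-1})$. Part 4 therefore follows from
Theorems~\ref{thm:N0lin} and \ref{thm:N1lin}.
\end{proof}

\subsection{The number of messages in $\N_2(m)$}

The following fact is essentially known \cite{WS,SCFY}; we include a short
proof. It shows that a solvable network with two messages can satisfy neither
part 2 nor part 4 of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:two}
A solvable network with at most two messages has a scalar linear solution over
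every sufficiently large finite field.
\end{theorem}

\begin{proof}
We may assume that there are exactly two messages, $x$ and $y$. Let $G_e$ be
the function carried by the edge $e$ in a solution over $\A$. Since $G_e$ takes
at most $|\A|$ values, it is equivalent to any message that it determines.

Let $\F$ have more elements than the network has edges. Assign to $x$ and $y$
the coordinate axes $X,Y$ of $\F^2$, and put $H_X=x$ and $H_Y=y$. Process the
edges in topological order. Let $W$ be the span of the subspaces assigned to
the inputs of the tail of $e$. If $\dim W\le1$, assign $W$ to $e$.
If $\dim W=2$, assign $X$ when $G_e$ determines $x$, and $Y$ when it determines
$y$. In the remaining case, assign a new one-dimensional subspace $P$, and put
$H_P=G_e$.

By induction, an edge assigned $0$ is constant, and an edge $e$ assigned
$P\ne0$ has $G_e\preceq H_P$. Also, $H_P$ determines $x$ only if $P=X$. So the
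subspaces entering a receiver that demands $x$ span either $X$ or $\F^2$, and
similarly for $y$. Choosing a spanning vector for each assigned subspace gives
a scalar linear solution.
\end{proof}

\begin{corollary}\label{cor:twothirds}
A solvable network with three messages has linear capacity at least $2/3$ over
every sufficiently large finite field. In particular, $c\le1/3$ in
Theorem~\ref{thm:main}.
\end{corollary}

\begin{proof}
Fixing the value of one message and deleting the demands for it leaves a
solvable network with two messages. Apply Theorem~\ref{thm:two} to each of the
three pairs of messages, and combine the three codes into a $(2,3)$ solution.
\end{proof}

\section{Open Questions}

\begin{enumerate}
\item Is there a network with three messages that has a binary solution but no
vector linear solution? Our proof does not cover this case, since
Lemma~\ref{lem:basic}(c) fails for $(k,m)=(3,2)$.
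\item What is the infimum, over solvable three-message networks, of the best
linear capacity over all finite fields? By Theorem~\ref{thm:main} and
Corollary~\ref{cor:twothirds}, it lies in $[2/3,1)$.
\item Does Theorem~\ref{thm:main} hold for networks whose size is polynomial in
$\log m$?
\end{enumerate}

\appendix
\section{Appendix: Proofs of Lemmas}

\subsection{Proofs of Lemmas in Section~\ref{sec:intro}}

\begin{proof}[Proof of Lemma~\ref{lem:cap}]
Consider a $(d,n)$ linear solution over a finite module $G$, and let $p$ be a
prime dividing $|G|$. Then $G/pG$ is a vector space of some dimension $s\ge1$
over $\Z_p$. All functions in the code are additive, so they induce an
$(sd,sn)$ linear solution over $\Z_p$. Hence we may assume that $G$ is a field.

If $n\le d$, padding the edges gives a $(d,d)$ solution, which is impossible.
So $n>d$. One edge at a time, replace the last $n-d$ symbols by zeros. Each
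replacement changes every decoded vector by a linear map of rank at most
$n-d$. The result is a $(d,d)$ code whose errors have rank at most $E(n-d)$.
Thus $E(n-d)>\epsilon d$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ring}]
(a) For each $\nu$, choose a $(d_\nu,d_\nu)$ linear code over a field $\F_\nu$
whose errors have rank at most $d_\nu/\nu$. The sequences of coefficients
define a scalar linear code over the corresponding rank ring, and all its
errors are zero.

(b) For square matrices $D,M$ over a field, $M$ maps $\ker(I-DM)$ bijectively
onto $\ker(I-MD)$. Hence $\rank(I-DM)=\rank(I-MD)$. Apply this to
representatives of the given matrix and its left inverse.
\end{proof}

\subsection{Proofs of Lemmas in Section~\ref{sec:N0}}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
We first note an exchange property. Suppose that $(a,b,\rho)$ and
$(a,b',\rho)$ are bijections $\A^k\to\A^k$, where $\rho$ has $k-2$ members, and
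that $b'=\gamma(a,b)$ for some function $\gamma$. With $a$ and $\rho$ fixed,
$b'$ is a bijective function of $b$. So each $\gamma(a,\cdot)$ is injective,
and $b\preceq(a,b')$.

We use induction on the recursion in Definition~\ref{def:test}. The case of a
coordinate function is immediate. Otherwise, let $G$ be the function carried
by $e$. For $i=1,2$, the smaller tests give
\[
F_{\psi_i}\preceq(G,F_{\phi+\psi_i}),\qquad
F_{\psi_i}\preceq(F_{\phi+\psi_i},F_\phi).
\]
By tightness, the exchange property applies to both relations, with
$\rho=(F_{\psi_j})_{j\ne i}$. It gives
\[
F_{\phi+\psi_i}\preceq(G,F_{\psi_i}),\qquad
F_\phi\preceq(F_{\phi+\psi_i},F_{\psi_i}).
\]
Hence $F_\phi$ is a function of $(G,F_{\psi_1})$ and also a function of
$(G,F_{\psi_2})$. Since $(G,F_{\psi_1},F_{\psi_2})$ maps onto $\A^3$, it is a
function of $G$ alone, and $G$ is computed from $\mathcal E$.

In the linear case, $(G,F_{\psi_1},\dots,F_{\psi_{k-1}})$ is given by an
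invertible matrix. So $F_\phi$ is a left linear combination of these
functions, and by the above only the coefficient of $G$ can be nonzero.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(a) Let $h$ be any map on $\Omega$, and let $h_1,h_2,\dots$ be the indicators
of its fibers. The map $(z,h)$ is equivalent to $(z,z+h_1,z+h_2,\dots)$, so it
is regular. Since $(u,o)$ and $(u',o)$ always agree on $z$,
\begin{equation}\label{eq:trans}
\text{agreement of $(u,o)$ and $(u',o)$ on $h$ is an equivalence relation on $U$.}
\end{equation}
The remaining claims hold because $(c_T,c_{T'})$ is equivalent to
$c_{T\cap T'}$, and $c_T$ is injective if $|T|\le1$.

(b) Let $p\in S$ and $i\in\Z_m$. Choose $p'\in S\setminus\{p\}$ and a balanced
function $g$ on $\Omega$ with $g(p)\ne g(p')$. Regard $g$ as a function on
$\Lambda$, and exchange its values at $(p,i)$ and $(p',i)$. The resulting
function is balanced and is determined by $(\id_\Omega,1_Sz)$. It separates
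$(p,i)$ from every $(p,i')$ with $i'\ne i$. These functions, together with
$x_1,\dots,x_{k-1}$, show that $(\id_\Omega,1_Sz)$ is regular. The other claims
follow from the definition.

(c) Let $B$ be an $m$-element subset of $\Z_m^{k-1}$. It suffices to show that
any distinct points $p,p'$, with $p'\notin B$, are separated by a balanced
function on $\Z_m^{k-1}$ that is constant on $B$. If $k=3$, make $B$ one fiber.
There are $m-1\ge2$ other fibers, so $p$ and $p'$ can be put in different
fibers. If $k=4$ and $m=2$, choose a four-element fiber that contains
$B\cup\{p\}$ but not $p'$.

(d) Let $J=1_{\Omega\setminus B}$. The map $c_B$ is equivalent to $(f,Jg)$.
By (c), it is equivalent to a tuple of balanced functions on $\Omega$, whose
reference signals do not depend on the last message. This proves the first
claim.

Suppose $F_f(u)=F_f(u')$. For every symbol $\gamma$, the points $(u,\gamma)$
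and $(u',\gamma)$ agree on $(f,z)$, and hence on the regular map $(f,Jz)$.
So replacing $u$ by $u'$ in either of two points does not affect their
agreement on $(f,Jz)$. For two points with the same component in $U$, this
agreement is the same as agreement on $(\id_\Omega,Jz)$. The other two claims
follow.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
For $0\le j\le t$, let $s_j$ equal $g$ over $B_1\cup\dots\cup B_j$ and equal $z$
elsewhere. Let $s'_j=g+z-s_j$. Each $(f,s_j,s'_j)$ is a frame, and $s_0=z$ and
$s_t=g$.

Put $w'=(u',o)$ and $w_0=(u,o)$. These agree on $(f,s_0)$. Suppose $w_{j-1}$
agrees with $w'$ on $(f,s_{j-1})$. By tightness, there is a point $w_j$ that
agrees with $w'$ on $(f,s_j)$ and with $w_{j-1}$ on $s'_j$.

Let $J=1_{\Omega\setminus B_j}$. The map $\chi=(f,Js_{j-1})=(f,Js_j)$ is regular,
by Lemma~\ref{lem:basic}(c). Both $w_{j-1}$ and $w_j$ agree with $w'$ on $\chi$,
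so they agree with each other on $(\chi,s'_j)$. This map determines $(f,Jg)$,
which is equivalent to $c_{B_j}$.

Let $u_j$ be the component of $w_j$ in $U$. By Lemma~\ref{lem:basic}(d),
$u_{j-1}\sim_{B_j}u_j$. Finally, $w_t$ agrees with $w'$ on $(f,g)$, so $u_t=u'$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rect}]
For $j>2$, the function $f_j$ is constant on $T$, so $F_{f_j}(u)=F_{f_j}(u')$.
Let $u''\in V$ take the value of $F_{f_1}$ from $u$, and the values of all
other $F_{f_j}$ from $u'$. For $i=1,2$, let
$S_i=\{f_i\in I_i,\ f_j=0\text{ for }j>2\}$, so that $S_1\cap S_2=T$.

Let $h$ be the map $(f_j)_{j\ne1}$, with all the values that it takes on $T$
identified. Set the last message to $o$. Then $u,u'$ agree on $h$, and so do
$u',u''$. By \eqref{eq:trans}, $u,u''$ agree on $(f_1,h)$, which determines
$c_{S_2}$. Hence $u\sim_{S_2}u''$. Symmetrically, $u'\sim_{S_1}u''$, and since
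$T\subseteq S_1$ this gives $u\sim_{S_1}u''$. By Lemma~\ref{lem:basic}(a),
$u\sim_Tu''\sim_Tu'$.

Apply Lemma~\ref{lem:split} to $u,u''$ and to $u'',u'$. Both chains lie in $V$.
Consider a step $v\sim_Bv'$ of either chain. The other steps of that chain use
lines disjoint from $B$, and its endpoints are related by $\sim_T$. Therefore
$v\sim_{T\cup(\Omega\setminus B)}v'$, and so $v\sim_{B\cap T}v'$. The set
$B\cap T$ is a row, a column, or empty. In the last case $v=v'$, and the step
can be omitted.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Any two elements of $V$ can be joined within $V$ by changing one message at a
time. By Lemma~\ref{lem:split}, they can be joined within $V$ by steps $\sim_T$
with $|T|\le m$. If $3\le|T|\le m$, then $T$ lies in a
$2\times\lceil|T|/2\rceil$ rectangle, since every bijection
$\Omega\to\Z_m^{k-1}$ is a frame of $\Omega$. Lemma~\ref{lem:rect} then replaces
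the step by steps with smaller sets. It therefore suffices to prove that
$u=u'$ whenever $u,u'\in V$ and $u\sim_{\{a,b\}}u'$.

Write $\theta_S$ for the common relation $\theta^v_S$, where $v\in V$ and
$|S|=2$. Fix a balanced function $g$ on $\Omega$ with $g(a)\ne g(b)$. Its fibers
have $t\ge3$ points. Each map $F_{z+g}(v,\cdot)$ is a bijection of $\A$, so we
can define permutations $\Gamma_{v,v'}$ of $\A$ by
\[
F_{z+g}(v,\alpha)=F_{z+g}(v',\Gamma_{v,v'}\alpha).
\]
They satisfy $\Gamma_{v,v''}=\Gamma_{v',v''}\Gamma_{v,v'}$. We claim that, if
$v,v'\in V$ and $v\sim_{\{p,p'\}}v'$, then:
\begin{enumerate}
\item[(i)] $\Gamma_{v,v'}$ is the identity if $g(p)=g(p')$;
\item[(ii)] $\Gamma_{v,v'}\alpha\mathrel{\theta_S}\alpha$, for every $\alpha$
and every two-element set $S$ disjoint from $\{p,p'\}$.
\end{enumerate}
In (i) we have $F_g(v)=F_g(v')$, and $z+g\preceq(z,g)$, which proves the claim.

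For (ii), we may assume that $g(p)\ne g(p')$. Extend $\{p,p'\}$ to a set $B$ by
choosing one point outside $S$ from each other fiber of $g$. This is possible
because $t\ge3$. The set $B$ is a line of some frame $(f,g)$ of $\Omega$.
The points $(v,\alpha)$ and $(v',\Gamma_{v,v'}\alpha)$ agree on $z+g$, and they
agree on $c_B$ by Lemma~\ref{lem:basic}(d). These two maps determine
$(f,1_{\Omega\setminus B}z)$. By Lemma~\ref{lem:basic}(d) again, $\alpha$ and
$\Gamma_{v,v'}\alpha$ are related by $\theta^v_{\Omega\setminus B}$, which is
contained in $\theta_S$. This proves (ii).

Let $\Gamma=\Gamma_{u,u'}$. We show that every point of $\Omega$ lies in a
two-element set $S$ with $\Gamma o\mathrel{\theta_S}o$. For points other than
$a$ and $b$, this follows from (ii).

For the point $a$, choose two further points $p,p'$ in the fiber of $g$
containing $a$. Choose also a point $p''\notin\{a,b,p,p'\}$, and let
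$S=\{a,p''\}$. Arrange $a,b,p,p'$ as a $2\times2$ rectangle with $a$ and $b$ at
opposite corners. Lemma~\ref{lem:rect} joins $u$ to $u'$ within $V$ by steps for
the sets
\[
\{a,p\},\quad\{a,p'\},\quad\{b,p\},\quad\{b,p'\}.
\]
By (i), the first two kinds of step have the identity permutation. By (ii), the
permutations of the last two kinds map each $\theta_S$-class to itself.
Hence $\Gamma o\mathrel{\theta_S}o$. The same argument applies to $b$.

By Lemma~\ref{lem:basic}(b), $\Gamma o=o$. So $(u,o)$ and $(u',o)$ agree on $z$
and $z+g$, and therefore on $g$. They also agree on $c_{\{a,b\}}$. Since
$(g,c_{\{a,b\}})$ is injective on $\Omega$, we get $u=u'$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:points}]
Apply Lemma~\ref{lem:P} to $F_{x+y+z},F_{y+z},F_{x+z},F_{x+y}$. This gives the
group structure and part (a). The rest of the proof has three steps.

\smallskip\noindent
\emph{Step 1: a decomposition of $\A$ by lines.}
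Fix the value $\gamma$ of the first message. Let $B$ be a fiber of $x$, and let
$J=1_{\Omega\setminus B}$. By Lemma~\ref{lem:basic}(c), agreement on
\[
(x,Jy),\qquad(x,Jz),\qquad(x,J(y+z))
\]
defines three equivalence relations on $\A$. They apply to the second message,
the third message, and their sum, respectively. Any two of the three maps
determine the remaining one. By holding the second or the third message fixed,
we see that the three relations coincide and are invariant under translation.
They are therefore congruence modulo a subgroup $M_B$. In particular:
\begin{itemize}
\item $(\gamma,\beta)\sim_B(\gamma,\beta')$ if and only if
$\beta-\beta'\in M_B$;
\item $\theta^u_{\Omega\setminus B}$ is congruence modulo $M_B$ for every
$u=(\gamma,\beta)$.
\end{itemize}
Lemma~\ref{lem:split} gives $\A=\sum_BM_B$. If
$\beta\in M_B\cap\sum_{B'\ne B}M_{B'}$, then $(\gamma,0)$ and $(\gamma,\beta)$
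are related by both $\sim_B$ and $\sim_{\Omega\setminus B}$, so $\beta=0$.
Hence the sum is direct. Exchanging the roles of $x$ and $y$, we obtain for
each $u\in U$ two decompositions
\[
\A=\bigoplus_BM_B(u)=\bigoplus_CM_C(u),
\]
where $C$ ranges over the fibers of $y$.

\smallskip\noindent
\emph{Step 2: a decomposition of $\A$ by points.}
Fix $u$, and omit it from the notation. If $B\cap C=\{p\}$, put
$M_p=M_B\cap M_C$. Then $\theta_{\Omega\setminus\{p\}}$ is congruence modulo
$M_p$. The sum of the $M_p$ is direct, by Step 1.

Let $\alpha\in M_B$, and write $\alpha=\sum_C\alpha_C$ with $\alpha_C\in M_C$.
Fix $C$, and let $S=C\setminus B$, so that $|S|=m-1\ge2$. Translation by
$\alpha$, or by any $\alpha_{C'}$ with $C'\ne C$, maps each $\theta_S$-class to
itself. So $\alpha_C\mathrel{\theta_S}0$. Since also
$\alpha_C\mathrel{\theta_{\Omega\setminus C}}0$, we have $\alpha_C\in M_p$.
Thus $\A=\bigoplus_pM_p$.

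We claim that, if $S$ and $\Omega\setminus S$ each have at least two points,
\begin{equation}\label{eq:theta}
\theta_S\text{ is congruence modulo }\bigoplus_{p\notin S}M_p.
\end{equation}
Congruence implies $\theta_S$, because
$\theta_{\Omega\setminus\{p\}}\subseteq\theta_S$ for $p\notin S$. Conversely,
let $\alpha\mathrel{\theta_S}\beta$. Let $\alpha'$ have the components of
$\alpha$ at the points of $S$, and those of $\beta$ elsewhere. Then $\alpha'$
and $\beta$ are related by both $\theta_S$ and $\theta_{\Omega\setminus S}$.
So $\alpha'=\beta$, which proves \eqref{eq:theta}.

Let $P_p(u)$ be the projections for the decomposition $\A=\bigoplus_pM_p(u)$,
and let $P_S(u)=\sum_{p\in S}P_p(u)$. Let $f$ be a balanced function on
$\Omega$. By \eqref{eq:theta} and Lemma~\ref{lem:basic}(d), the images of the
$P_B(u)$, as $B$ ranges over the fibers of $f$, depend only on $F_f(u)$.
A direct decomposition determines its projections, so
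\begin{equation}\label{eq:proj}
P_B(u)\text{ depends only on }F_f(u),\text{ for each fiber }B\text{ of }f.
\end{equation}

\smallskip\noindent
\emph{Step 3: all the projections commute.}
Let $u,u'\in U$. Any two of $x,y,x+y$ form a frame of $\Omega$. So some $u''$
takes its reference value for one of them from $u$, and for the other from
$u'$. By \eqref{eq:proj}, $P_B(u)$ and $P_C(u')$ commute whenever $B$ and $C$
are fibers of two different functions among these three.

Each $P_p(u')$ is the product of the projections for the fibers through $p$ of
any two of the three functions. It therefore commutes with $P_B(u)$ for every
fiber $B$ of $x$ or of $y$. Hence it commutes with every $P_{p'}(u)$.

The idempotents $P_p(u)$, for $p\in\Omega$ and $u\in U$, thus generate a finite
Boolean algebra. Let $Q_1,\dots,Q_r$ be its atoms. Define $\tau_i(u)$ to be the
unique $p$ with $Q_iP_p(u)=Q_i$. Distinct atoms give distinct maps $\tau_i$, and
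\[
P_p(u)=\sum_{i:\,\tau_i(u)=p}Q_i.
\]
Part (b) now follows from \eqref{eq:proj}, and part (c) from \eqref{eq:theta}.
\end{proof}

\end{document}
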